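\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ub}{u_{\mathrm b}}
\newcommand{\Ub}{\mathbb U_{\mathrm b}}
\newcommand{\we}{\mathbf w_{\mathrm e}}
\newcommand{\nx}[1]{|#1|_{\mathrm x}}
\newcommand{\nd}[1]{|#1|_{\mathrm d}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A short proof of the projected internal model parametrisation for constrained recurrent neural network models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the main theorem of Ravasio, Saccani, Farina and Ferrari-Trecate on projected internal model control of recurrent neural network models. The setting is theirs: the model is exact, the base gain satisfies a set of matrix inequalities, the initial error lies in the associated ellipsoid, and the disturbance is an $\ell_p$ sequence with values in a given ellipsoid. Every stable operator then yields an $\ell_p$-stable loop that respects the constraints. Conversely, every stable closed-loop response whose input stays within a prescribed box around the base law arises in this way. The proof evaluates each matrix inequality at one vector. The resulting scalar estimate gives both invariance and $\ell_p$-stability, for all $p\in[1,\infty]$ at once, with no incremental stability theory.
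\end{abstract}

\section{INTRODUCTION}
A controller is easier to train when every value of its parameters is safe. For stable or pre-stabilised nonlinear plants, internal model control (IMC)~\cite{economou} achieves this as far as stability is concerned: the stabilising policies are parametrised by one free stable operator~\cite{furieri22,furieri24}, in close connection with the system level approach~\cite{ho}. These parametrisations ask for global stability of the inner loop and do not enforce constraints.

Ravasio, Saccani, Farina and Ferrari-Trecate~\cite{source} overcame both limitations for the recurrent neural network (RNN) models of~\cite{labella}. They design a base gain through matrix inequalities and project the IMC input onto a box. Their main result, \cite[Theorem~3]{source}, states that this scheme is stable and safe from an ellipsoid of initial states, and describes the responses it achieves. The later work~\cite{saccani} treats constraints by a predictive safety filter in a noise-free $\ell_2$ setting, and does not reprove this theorem.

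The only proof known to us is the original one, which has three stages. First, \cite[Corollary~1]{source} imports regional incremental input-to-state stability ($\delta$ISS) and invariance from \cite[Proposition~4]{regional}. That proposition rests on an incremental sector lemma, an ellipsoid containment lemma and a Lyapunov theorem for $\delta$ISS. Second, \cite[Proposition~2]{source} passes to $\ell_p$-stability by eigenvalue estimates, explicit solution of the Lyapunov recursion and Young's convolution inequality. Third, the IMC layer is treated by a finite-gain estimate and an induction taken from~\cite{furieri22}.

Here the theorem is derived directly from the matrix inequalities. With the vector $\xi=Q^{-1}\Delta x$ in the first position, the last block row of each block inequality produces exactly the signal to be bounded: an activation, an output, an input, or the next state. One evaluation of each quadratic form then gives everything that is needed.

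\subsubsection*{Contributions}
(i) We prove \cite[Theorem~3]{source} in full from a single one-step lemma, whose only analytic tool is the mean value theorem. No result of the cited papers is invoked.
(ii) The proof dispenses with $\delta$ISS and its Lyapunov theorem, the eigenvalue estimates, the solution of the recursion and the convolution inequality. The converse reduces to uniqueness of the solution of a forward recursion.
(iii) The finite-gain hypothesis on the free operator is not used. The two halves of the theorem thus concern the same class of operators and form an exact parametrisation.

The quadratic Lyapunov function is that of~\cite{source,regional}, and the individual devices are classical; our contribution is the shorter route. Evaluation at a test vector is the vector form of the Schur complement~\cite{boyd}. Using a sector centred at the equilibrium inside an invariance induction follows \cite[Theorem~1]{yin}, where there is no disturbance. The invariance estimate is of the quadratic boundedness type~\cite{alessandri}. Absorbing a truncated norm is the usual step in the small-gain theorem~\cite{desoer}. The reconstruction of the disturbance and the choice of operator in the converse come from~\cite{economou,furieri22,furieri24,source}.

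\subsubsection*{Preliminaries}
The $i$-th row of a matrix $M$ is $M_i$, and $*$ marks a block fixed by symmetry. For $M\succ0$, let $\mathcal E(M)=\{z:z^\top Mz\le1\}$. Bold letters denote sequences indexed by $k\ge0$. We fix $p\in[1,\infty]$ and write $\|\mathbf z\|_p$ for the $p$-norm of the sequence of Euclidean norms $|z(k)|$; another vector norm would only change constants. An operator is \emph{$\ell_p$-stable on} $\mathcal W\subseteq\ell_p$ if it is causal and maps $\mathcal W$ into $\ell_p$. It has \emph{finite gain on} $\mathcal W$ if, there, the norm of its output is at most a constant times that of its input. The class $\mathcal L_p$ consists of the operators that are $\ell_p$-stable on all of $\ell_p$.

\section{PROBLEM STATEMENT}
\subsection{The plant model}
The plant of~\cite{source} has measured state $x\in\R^n$, input $u\in\R^m$, disturbance $w\in\R^n$ and activations $v\in\R^\nu$:
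\begin{equation}\label{eq:plant}
\begin{aligned}
x(k{+}1)&=A_xx(k)+B_uu(k)+B_\sigma\sigma(v(k))+w(k),\\
v(k)&=\tilde Ax(k)+\tilde Bu(k),\qquad y(k)=Cx(k).
\end{aligned}
\end{equation}
\begin{ass}\label{ass:sigma}
The map $\sigma$ acts componentwise, and each $\sigma_i$ is differentiable with $0\le\sigma_i'\le1$.
\end{ass}
\begin{ass}\label{ass:w}
For a given $Q_w^0\succ0$, the disturbance satisfies $\mathbf w\in\ell_p$ and $w(k)\in\mathcal E(Q_w^0)$ for all $k$.
\end{ass}
The sigmoids of~\cite{source} are differentiable, increasing and $1$-Lipschitz, so they satisfy Assumption~\ref{ass:sigma}. Put $q(v)=v-\sigma(v)$, $A=A_x+B_\sigma\tilde A$, $B=B_u+B_\sigma\tilde B$ and $B_q=-B_\sigma$. Then $0\le q_i'\le1$.

\subsection{The control problem}
Let $(\bar x,\bar u)$ be an equilibrium of \eqref{eq:plant} for $w=0$, and let $\bar y=C\bar x$ and $\bar v=\tilde A\bar x+\tilde B\bar u$.
\begin{ass}\label{ass:sets}
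The constraint sets $\mathbb U=\{u:G_{\mathrm u}u\le b_{\mathrm u}\}$ and $\mathbb Y=\{y:G_{\mathrm y}y\le b_{\mathrm y}\}$ contain $\bar u$ and $\bar y$, respectively.
\end{ass}
The errors $\Delta x=x-\bar x$ and $\Delta u=u-\bar u$ obey
\begin{equation}\label{eq:error}
\Delta x(k{+}1)=f_{\mathrm e}(\Delta x(k),\Delta u(k))+w(k),
\end{equation}
where
\begin{multline*}
f_{\mathrm e}(\Delta x,\Delta u)=A\Delta x+B\Delta u\\
+B_q\big(q(\bar v+\tilde A\Delta x+\tilde B\Delta u)-q(\bar v)\big).
\end{multline*}
They are to belong to $\ell_p$, with $(y(k),u(k))\in\mathbb Y\times\mathbb U$ at all times.

\subsection{The control scheme}
The input is the sum of a base law and a boosting term,
\begin{equation}\label{eq:input}
\Delta u(k)=K\Delta x(k)+\ub(k).
\end{equation}
The boosting term takes values in the box
\[
\Ub=\{\ub\in\R^m: g_j|u_{\mathrm b,j}|\le1,\ j=1,\dots,m\}.
\]
As in~\cite{source}, the numbers $g_j>0$ are such that $\bar u+\Ub\subseteq\mathbb U$.

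\section{STABILISING CONTROLLER DESIGN}
Collect the inputs of the inner loop in $d=(w,\ub)$, and set $D=[I_n,\,B]$, $\tilde D=[0,\,\tilde B]$ and
\[
R_0=\tfrac12\diag\big(Q_w^0,\ g_1^2/m,\dots,g_m^2/m\big).
\]
Given $H=\diag(h_1,\dots,h_\nu)\succeq I_\nu$, choose for each $i$ with $h_i>1$ a radius $\rho_i\ge0$ such that $q_i'\le1/h_i$ on $[-\rho_i,\rho_i]$; in~\cite{source} the largest one is taken. Define the margins
\begin{gather*}
c_{\mathrm v,i}=\rho_i-|\bar v_i|,\qquad c_{\mathrm y,r}=b_{\mathrm y,r}-G_{\mathrm y,r}\bar y,\\
c_{\mathrm u,t}=b_{\mathrm u,t}-G_{\mathrm u,t}\bar u-\max_{\ub\in\Ub}G_{\mathrm u,t}\ub .
\end{gather*}
The last two are nonnegative because $\bar y\in\mathbb Y$ and $\bar u+\Ub\subseteq\mathbb U$.

\begin{ass}\label{ass:lmi}
There are $\gamma>0$, symmetric $Q,\tilde Q,R\succ0$, diagonal $U\succ0$ and $H\succeq I_\nu$, and $Z\in\R^{m\times n}$ such that
\begin{subequations}\label{eq:lmi}
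\begin{gather}
\begin{bmatrix}
Q-\tilde Q&*&*&*\\
-\tilde AQ-\tilde BZ&2HU&*&*\\
0&-\tilde D^\top&R&*\\
AQ+BZ&B_qU&D&Q
\end{bmatrix}\succeq0,\label{eq:main}\\
R\preceq R_0,\qquad Q/\gamma\preceq\tilde Q,\qquad c_{\mathrm v,i}\ge0,\label{eq:order}\\
\begin{bmatrix}
Q/(2\gamma)&*&*\\
0&R_0/2&*\\
\tilde A_iQ+\tilde B_iZ&\tilde D_i&c_{\mathrm v,i}^2
\end{bmatrix}\succeq0,\label{eq:v}\\
\begin{bmatrix}Q/\gamma&*\\ G_{\mathrm y,r}CQ&c_{\mathrm y,r}^2\end{bmatrix}\succeq0,\quad
\begin{bmatrix}Q/\gamma&*\\ G_{\mathrm u,t}Z&c_{\mathrm u,t}^2\end{bmatrix}\succeq0,\label{eq:yu}
\end{gather}
\end{subequations}
for all $i$ with $h_i>1$ and all rows $r,t$. The gain is $K=ZP$, where $P=Q^{-1}$.
\end{ass}

These are the conditions (7a)--(7g) of~\cite{source}, under which its Theorem~3 is stated.\footnote{Our $\tilde Q,R,R_0,\rho_i$ are $\tilde Q_{\mathrm{s,x}},Q_{\mathrm s,w_{\mathrm s}},Q^0_{w_{\mathrm s}},\bar v_i(h_{\mathrm s,i})$ there, and the other subscripts s are dropped. The matrix $R$ has size $n+m$. The index set is printed as $\{i:h_i>0\}$ in~\cite{source} and as $\{i:h_i>1\}$ in~\cite{regional}; we use the latter, which imposes fewer conditions.} They single out the two norms
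\[
\nx{e}^2=e^\top Pe/\gamma,\qquad \nd{d}^2=d^\top R_0d .
\]
The following statement about one time step is all that we need from them.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{ass:sigma}, \ref{ass:sets} and~\ref{ass:lmi} hold. Then $\gamma\ge1$. If $\nx e\le1$ and $d=(w,\ub)\in\mathcal E(Q_w^0)\times\Ub$, then
\begin{equation}\label{eq:safe}
\bar y+Ce\in\mathbb Y,\qquad \bar u+Ke+\ub\in\mathbb U,
\end{equation}
and $e^+=f_{\mathrm e}(e,Ke+\ub)+w$ satisfies
\begin{equation}\label{eq:step}
\nx{e^+}^2\le\Big(1-\frac1\gamma\Big)\nx e^2+\frac1\gamma\nd d^2\le1 .
\end{equation}
\hfill$\square$
\end{lemma}
The lemma is proved in the Appendix.

\section{PERFORMANCE-BOOSTING DESIGN}
Let $\we=(\Delta x(0),w(0),w(1),\dots)$. Then \eqref{eq:error} reads
\begin{equation}\label{eq:op}
\Delta\mathbf x=\mathbf F_{\mathrm e}(\Delta\mathbf x,\Delta\mathbf u)+\we,
\end{equation}
where $\mathbf F_{\mathrm e}(\Delta\mathbf x,\Delta\mathbf u)=(0,f_{\mathrm e}(\Delta x(0),\Delta u(0)),\dots)$ is strictly causal. Theorem~3 of~\cite{source} is stated under Assumption~\ref{ass:w} and for $\Delta x(0)\in\mathcal E(P/\gamma)$, that is, for $\we$ in
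\[
\mathcal W=\ell_p\cap\big(\mathcal E(P/\gamma)\times\mathcal E(Q_w^0)\times\mathcal E(Q_w^0)\times\cdots\big).
\]
We keep this domain explicit; Section~\ref{sec:case} shows that it cannot be replaced by $\ell_p$.

Each causal policy $\Delta\mathbf u=\mathcal K(\Delta\mathbf x)$ determines, through \eqref{eq:op}, causal \emph{closed-loop maps} $\Psi^x:\we\mapsto\Delta\mathbf x$ and $\Psi^u:\we\mapsto\Delta\mathbf u$. Following~\cite{source}, let $\mathcal{CL}_p$ be the set of such pairs that are $\ell_p$-stable on $\mathcal W$ and satisfy
\[
\Delta x(k)\in\mathcal E(P/\gamma),\qquad \Delta u(k)-K\Delta x(k)\in\Ub
\]
for all $\we\in\mathcal W$ and $k\ge0$.

\subsection{The projected internal model control}
For a causal operator $\mathcal M$, the boosting law of~\cite{source} is
\begin{equation}\label{eq:imc}
\mathbf u_{\mathrm b}=\Pi\big(\mathcal M(\Delta\mathbf x-\mathbf F_{\mathrm e}(\Delta\mathbf x,\Delta\mathbf u))\big),
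\end{equation}
where $\Pi$ replaces each sample by the nearest point of $\Ub$. The squared Euclidean distance is a sum over coordinates, so $\Pi$ clips the $j$-th coordinate to $[-1/g_j,1/g_j]$. In particular, $|\Pi z|\le|z|$, and $\Pi$ fixes $\Ub$.

\subsection{Main results}
The next statement contains \cite[Theorem~3]{source}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sigma}--\ref{ass:lmi} hold, and consider the loop \eqref{eq:error}, \eqref{eq:input}, \eqref{eq:imc}.\smallskip\\
\textbf{(i)} For every $\mathcal M\in\mathcal L_p$, the pair of closed-loop maps belongs to $\mathcal{CL}_p$; in particular, both maps are $\ell_p$-stable on $\mathcal W$. For all $\we\in\mathcal W$ and $k\ge0$, $(y(k),u(k))\in\mathbb Y\times\mathbb U$. If $\mathcal M$ has finite gain, both maps have finite gain on $\mathcal W$.\smallskip\\
\textbf{(ii)} For every $(\Psi^x,\Psi^u)\in\mathcal{CL}_p$, there is an $\mathcal M\in\mathcal L_p$ whose closed-loop maps equal $(\Psi^x,\Psi^u)$ on $\mathcal W$.
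\hfill$\square$
\end{theorem}
The proof is in the Appendix. It does not use the following remarks.

\begin{remark}
Part (i) is stated in~\cite{source} for operators of finite gain, but these do not exhaust $\mathcal{CL}_p$. For $c\in\Ub\setminus\{0\}$, the constant operator $\mathcal M\equiv(c,0,0,\dots)$ lies in $\mathcal L_p$ and gives $\Delta u(0)=c$ at $\we=0$. Every operator of finite gain gives $\Delta u(0)=0$ there.\hfill$\square$
\end{remark}

\begin{remark}
In the global case $H=I_\nu$, Steps~2 and~3 of the proof of Lemma~\ref{lem:step} give the first inequality in \eqref{eq:step} with no bound on $e$ or $d$. The stability argument for (i) then applies to every $\we\in\ell_p$.\hfill$\square$
\end{remark}

\section{CASE STUDY}\label{sec:case}
A scalar example shows that the hypotheses can be met and that the domain $\mathcal W$ matters. Take
\[
x(k{+}1)=2x(k)+u(k)-2\tanh x(k)+w(k),
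\]
with $y=x$, the equilibrium at the origin, $\mathbb U=\mathbb Y=[-1,1]$, $Q_w^0=256$ and $g_1=16$. Then $A=\tilde B=0$, $B=\tilde A=1$, $B_q=2$ and $R_0=128I_2$. Choose $\gamma=2$, $H=5$, $Z=0$, $Q=U=1/32$, $\tilde Q=1/64$, $R=R_0$ and $\rho_1=\operatorname{artanh}(1/\sqrt5)>1/\sqrt5$.

The quadratic form of \eqref{eq:main} at $(\alpha,\beta,d_1,d_2,\eta)$ is
\[
\frac{(\alpha-2\beta)^2+(\eta+4\beta)^2}{64}+128\sum_{j=1}^2\Big(d_j+\frac{\eta}{128}\Big)^2\ge0 .
\]
Condition \eqref{eq:order} is immediate. Conditions \eqref{eq:v} and \eqref{eq:yu} reduce to $\rho_1^2\ge1/8$ and $1\ge1/16$. Hence Theorem~\ref{thm:main} applies for $|x(0)|\le1/4$ and $\ell_p$ disturbances with $|w(k)|\le1/16$.

On the other hand, $|u(k)|\le1/16$ for every $\mathcal M$. Thus $x(k)\ge3$ and $w(k)=0$ imply $x(k{+}1)\ge x(k)+15/16$. The state therefore diverges both for $\we=(3,0,0,\dots)$ and for $\we=(0,4,0,\dots)$. Neither the bound on the initial error nor the bound on the disturbance can be dropped.

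\section*{CONCLUSIONS}
Under the design conditions of~\cite{source}, and inside the associated ellipsoid, the squared norm of the next error is at most a convex combination of the squared norms of the present error and the admissible input. Invariance and $\ell_p$-stability both follow from this estimate. Together with the reconstruction of the disturbance by the internal model, it yields the whole parametrisation theorem.

\section{Appendix: Proof of the main results}
\noindent\textbf{Proof of Lemma~\ref{lem:step}.}
By \eqref{eq:order} and the first diagonal block of \eqref{eq:main}, $Q/\gamma\preceq\tilde Q\preceq Q$, so $\gamma\ge1$. The definition of $R_0$ gives $\nd d^2\le\frac12+\frac12=1$. Put $\xi=Pe$, so that
\[
Q\xi=e,\qquad Z\xi=Ke,\qquad \xi^\top Q\xi=\gamma\nx e^2,
\]
and let $\Delta v=(\tilde A+\tilde BK)e+\tilde Dd$ and $\delta=q(\bar v+\Delta v)-q(\bar v)$.

\smallskip
\emph{Step 1: the margins.} Each matrix in \eqref{eq:v} and \eqref{eq:yu} has the form $\left[\begin{smallmatrix}N&*\\ L&c^2\end{smallmatrix}\right]$ with $c\ge0$. If $z^\top Nz\le1$ and $s=Lz$, its quadratic form at $(sz,-1)$ gives
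\[
0\le s^2z^\top Nz-2s^2+c^2\le c^2-s^2,
\]
so $|Lz|\le c$. Taking $z=(\xi,d)$ in \eqref{eq:v} and $z=\xi$ in \eqref{eq:yu}, we obtain $|\Delta v_i|\le c_{\mathrm v,i}$ whenever $h_i>1$, and
\[
|G_{\mathrm y,r}Ce|\le c_{\mathrm y,r},\qquad |G_{\mathrm u,t}Ke|\le c_{\mathrm u,t}.
\]
By the definition of the margins, the last two bounds imply \eqref{eq:safe}.

\smallskip
\emph{Step 2: the slope.} We have $0\le q_i'\le1/h_i$ between $\bar v_i$ and $\bar v_i+\Delta v_i$. Indeed, if $h_i=1$ this holds everywhere, and if $h_i>1$ both points lie in $[-\rho_i,\rho_i]$ by Step~1. By the mean value theorem, $\delta_i=\lambda_i\Delta v_i$ with $0\le\lambda_i\le1/h_i$, whence
\begin{equation}\label{eq:sector}
\delta_i(\Delta v_i-h_i\delta_i)=\lambda_i(1-h_i\lambda_i)(\Delta v_i)^2\ge0 .
\end{equation}

\emph{Step 3: the next state.} Write the matrix in \eqref{eq:main} as $\left[\begin{smallmatrix}N&*\\ L&Q\end{smallmatrix}\right]$ and take $z=(\xi,U^{-1}\delta,d)$. Then
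\[
Lz=(A+BK)e+B_q\delta+Dd=e^+ .
\]
The quadratic form at $(z,-Pe^+)$ therefore equals $z^\top Nz-(e^+)^\top Pe^+$. It is nonnegative, so
\begin{align*}
\gamma\nx{e^+}^2&\le\xi^\top(Q-\tilde Q)\xi+d^\top Rd\\
&\qquad-2\delta^\top U^{-1}(\Delta v-H\delta)\\
&\le(\gamma-1)\nx e^2+\nd d^2 .
\end{align*}
The last line uses \eqref{eq:order}, \eqref{eq:sector} and the fact that $U\succ0$ is diagonal. Dividing by $\gamma$ gives the first inequality in \eqref{eq:step}. Its right-hand side is a convex combination of two numbers that are at most $1$, which gives the second.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Since $\mathbf F_{\mathrm e}$ is strictly causal, \eqref{eq:input} and \eqref{eq:imc} compute $\Delta u(k)$ from the states up to time $k$ and the earlier inputs. They thus define a causal policy. By \eqref{eq:op}, the argument of $\mathcal M$ in \eqref{eq:imc} is $\we$. The closed-loop trajectory is therefore the unique solution of the forward recursion \eqref{eq:error}--\eqref{eq:input} with data $\we$ and
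\begin{equation}\label{eq:open}
\mathbf u_{\mathrm b}=\Pi(\mathcal M(\we)).
\end{equation}

\emph{(i)} Let $\we\in\mathcal W$. By \eqref{eq:open}, $\mathbf u_{\mathrm b}$ takes values in $\Ub$ and $\|\mathbf u_{\mathrm b}\|_p\le\|\mathcal M(\we)\|_p<\infty$. By \eqref{eq:step}, the bound $\nx{\Delta x(k)}\le1$ passes from each time to the next. Hence Lemma~\ref{lem:step} applies at all times, and \eqref{eq:safe} gives the constraints.

Let $a=\sqrt{1-1/\gamma}<1$. Taking square roots in \eqref{eq:step},
\[
\nx{\Delta x(k{+}1)}\le a\nx{\Delta x(k)}+\nd{d(k)} .
\]
Let $s_T$ be the $p$-norm of the finite sequence $(\nx{\Delta x(k)})_{k\le T}$, and let $b<\infty$ be that of $(\nd{d(k)})_{k\ge0}$. The triangle inequality gives $s_T\le\nx{\Delta x(0)}+as_T+b$, that is,
\begin{equation}\label{eq:gain}
s_T\le\frac{\nx{\Delta x(0)}+b}{1-a}\qquad\text{for all }T.
\end{equation}
Thus $\Delta\mathbf x\in\ell_p$ and $\Delta\mathbf u=K\Delta\mathbf x+\mathbf u_{\mathrm b}\in\ell_p$, and the pair of closed-loop maps belongs to $\mathcal{CL}_p$. If $\mathcal M$ has finite gain, then $\|\mathbf u_{\mathrm b}\|_p$ and the right-hand side of \eqref{eq:gain} are at most a constant times $\|\we\|_p$, which proves the last claim.

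\smallskip
\emph{(ii)} Let $\mathcal C$ set to zero each sample of a sequence that lies outside its ellipsoid in the definition of $\mathcal W$. This operator is causal, maps $\ell_p$ into $\mathcal W$, and is the identity on $\mathcal W$. Hence
\[
\mathcal M=(\Psi^u-K\Psi^x)\circ\mathcal C\in\mathcal L_p .
\]
For $\we\in\mathcal W$, the sequence $\mathcal M(\we)$ takes values in $\Ub$, so \eqref{eq:open} becomes $\mathbf u_{\mathrm b}=\Psi^u(\we)-K\Psi^x(\we)$. This says that the pair $(\Psi^x(\we),\Psi^u(\we))$ satisfies \eqref{eq:input}. Being a closed-loop response, it also satisfies \eqref{eq:op}. It thus solves the recursion, and by uniqueness it is the trajectory generated by $\mathcal M$.\hfill$\square$

\end{document}
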